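# The Statistical Cost of Thinning for Learning Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constants, how much accuracy is lost when a point process is learned from a $p$-thinned history. Li and Ke proposed a rescaled estimator for decouplable intensities, under a condition on the conditional mean of the full history given the thinned one. We remove this condition for all regular models: those that are smooth and identifiable, with nonsingular information and an intensity bounded below and of at most linear growth. Each such model has a finite depth $K$. From $n$ thinned realizations, an explicit M-estimator has mean squared error $O(1/(np^K))$ uniformly in $n$ and $p$, and the exponent $K$ is optimal.

We then compare sampling methods on one stationary, one-dimensional Hawkes sequence with a known kernel and a branching ratio at distance of order $\delta$ from one. We assume a kernel moment of order above two and a baseline in a fixed positive interval. For long sequences, the minimax risk is multiplied by $(1+\delta^2/p)^2$ under thinning, by $1/p$ under sub-interval sampling, and by $1+\delta^2/p$ under the best online sampling rule, all up to constants.

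## 1 Introduction

Learning a point process from many events is expensive, so it is natural to train on a fraction $p$ of them. *Sub-interval sampling* keeps a piece of the timeline. *Thinning* keeps each event independently with probability $p$. Li and Ke [16] advocate thinning and ask which sampling method is best.

Their main result [16, Theorem 4.3] concerns decouplable intensities $g(t;\theta)^{\mathsf T}m(t)$. It assumes that a fixed linear operator maps the conditional mean of $m(t)$, given the thinned history, to its thinned counterpart. It concludes that a rescaled estimator asymptotically solves the original estimating equation.

Three issues remain. First, the assumption is restrictive: the identity used to verify it for Hawkes processes does not hold, and the rescaled least squares estimator is inconsistent there (Section 4). Second, no rate is given, so the result does not say how small $p$ may be. Third, a best sampling method can only be identified through lower bounds.

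This paper makes the following contributions.

- We drop the operator assumption for every regular decouplable model (Definition 2.1). We construct an estimator with risk $O(1/(np^K))$, where $K$ is a finite integer attached to the model, and show that no estimator has a smaller exponent (Theorem 4.3).
- For multi-dimensional linear Hawkes processes with known bounded basis kernels, we show $K\le2$. We give an exactly unbiased thinned least squares gradient and an estimator defined by a convex program (Corollary 4.4, Theorem 5.1).
- For one stationary, one-dimensional Hawkes sequence with a known kernel having a moment of order above two, we find the minimax orders of thinning, of sub-interval sampling, and of the best online rule, uniformly up to criticality (Theorem 5.3). Thinning loses only a constant factor when $p\ge\delta^2$. For smaller $p$, an optimal rule thins at level $\delta^2$ on a sub-interval.

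## 2 Point Processes

Events have a time in $[0,T]$ and one of $M$ types. Let $\mathcal E=[0,T]\times\{1,\dots,M\}$, equipped with Lebesgue times counting measure. A realization is a finite set $X\subset\mathcal E$ with distinct times. We write $c,C$ for positive constants that depend only on the model, and $\asymp$ for equality up to such constants.

**Definition 2.1** (Regular decouplable model). *Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior. Following [16], an intensity is decouplable if*
$$\lambda(e;\theta,x)=g(e;\theta)^{\mathsf T}m(e;x),$$
*where $m(e;x)$ is measurable and depends only on the events of $x$ strictly before $e$. We call the model regular if:*

*(R1) $g$ is smooth in $\theta$, and $g$ and each of its $\theta$-derivatives are bounded on $\mathcal E\times\Theta$;*

*(R2) $|m(e;x)|\le C(1+|x|)$ and $\lambda\ge c>0$;*

*(R3) distinct parameters give distinct laws, and the Fisher information is nonsingular on $\Theta$.*

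These conditions concern only the unthinned model. They allow arbitrary nonlinear dependence of $m$ on the history.

Define the measure $\Gamma$ by $\int F\,d\Gamma=\sum_{k\ge0}\frac1{k!}\int_{\mathcal E^k}F(\{e_1,\dots,e_k\})\,de$. The density of $X$ and its *factorial moment densities* are [6]
$$L_\theta(x)=\prod_{e\in x}\lambda(e;\theta,x)\,\exp\Big(-\int_{\mathcal E}\lambda(e;\theta,x)\,de\Big),\qquad \rho_k(y;\theta)=\int L_\theta(y\cup z)\,\Gamma(dz),\quad y\in\mathcal E^k .$$
Thus $\rho_0=1$, and $\rho_1$ is the mean intensity. We put $D_0=0$ and
$$D_K(\theta,\theta')^2=\sum_{k=1}^K\|\rho_k(\cdot;\theta)-\rho_k(\cdot;\theta')\|^2_{L^2(\mathcal E^k)}.$$

**M-estimator.** Given independent realizations $X_1,\dots,X_n$, the averaged full gradient is
$$\nabla R(\theta)=\frac1n\sum_{i=1}^n\Big[\sum_{e\in X_i}H(e;\theta,X_i)-\int_{\mathcal E}H(e;\theta,X_i)\lambda(e;\theta,X_i)\,de\Big].$$
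Here $H=-\nabla\log\lambda$ for maximum likelihood (MLE) and $H=\nabla\lambda$ for least squares (LSE).

## 3 Thinned Point Processes

**Definition 3.1** ($p$-thinned process). *For $p\in(0,1]$, the $p$-thinned process $Y\subset X$ contains each event of $X$ independently with probability $p$. The thinned history $\mathcal G$ is generated by the independent thinnings $Y_1,\dots,Y_n$.*

For a bounded function $f$ on $\mathcal E^k$, consider the inverse-probability weighted sum [12]
$$U_k(f;Y)=p^{-k}\sum_{e_1,\dots,e_k\in Y\ \text{distinct}}f(e_1,\dots,e_k).$$
The first lemma records its standard properties.

**Lemma 3.2** (Thinned moments). *In a regular model, for all $\theta$ and $p$,*
$$\mathbb E_\theta U_k(f;Y)=\int f\rho_k(\cdot;\theta),\qquad \mathbb E_\theta U_k(f;Y)^2\le C_k\|f\|_\infty^2\,p^{-k}.$$

The second is a converse. Information that is absent from the first $K-1$ moments survives thinning with weight at most $p^K$. Let $q_\theta$ be the density of $Y$ with respect to $\Gamma$.

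**Lemma 3.3** (Distance between thinned laws). *In a regular model, for every $K\ge1$ and all $\theta,\theta',p$,*
$$\int(\sqrt{q_\theta}-\sqrt{q_{\theta'}})^2\,d\Gamma\le C_K\big(D_{K-1}(\theta,\theta')^2+p^K|\theta-\theta'|^2\big).$$

The proofs of all results are in the supplementary material below.

## 4 Thinning for Parameter Estimation

In this section the window $T$ is fixed, while $n$ and $p$ are arbitrary.

**Definition 4.1** (Depth). *The depth of a model is the least $K\ge1$ for which there is $c>0$ such that $D_K(\theta,\theta')\ge c|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.*

**Lemma 4.2** (Finite depth). *Every regular decouplable model has finite depth. Every positive integer is the depth of some regular decouplable model.*

For a model of depth $K$ we use the following notation.

- $\mathcal R(n,p)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta|\hat\theta-\theta|^2$ is the minimax risk over $\mathcal G$-measurable estimators.
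- $\tilde\theta$ is a measurable minimizer over $\Theta$ of
$$\sum_{k=1}^K\Big[\|\rho_k(\cdot;\theta)\|_{L^2}^2-\frac2n\sum_{i=1}^nU_k\big(\rho_k(\cdot;\theta);Y_i\big)\Big].\tag{1}$$

**Theorem 4.3** (Optimal thinning exponent for decouplable intensities). *Consider a regular decouplable model of depth $K$. The following hold for all $n\ge1$ and $p\in(0,1]$, with constants independent of $n$ and $p$.*

*(1) For every $\theta^*\in\Theta$, and for both MLE and LSE gradients,*
$$\mathbb E_{\theta^*}|\tilde\theta-\theta^*|^2\le\frac{C}{np^K},\qquad \mathbb E_{\theta^*}\Big|\mathbb E_{\theta^*}\big[\nabla R(\tilde\theta)\mid\mathcal G\big]\Big|\le\frac{C}{\sqrt{np^K}}.$$

*(2) The exponent is optimal: $\ \sup_{n\ge1}n\,\mathcal R(n,p)\asymp p^{-K}$.*

*(3) If $K=1$, or if $\rho_1,\dots,\rho_{K-1}$ are constant along some nontrivial segment in $\Theta$, then*
$$\mathcal R(n,p)\asymp\min\Big\{1,\frac1{np^K}\Big\}.$$

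The second bound in (1) is a quantitative form of the conclusion of [16, Theorem 4.3]. It needs no operators, and it tends to zero whenever $np^K\to\infty$.

**Example** (Non-homogeneous Poisson processes). Here $\rho_1=\lambda$, so (R3) and compactness give $K=1$. The minimax risk has order $\min\{1,1/(np)\}$.

Next consider the multi-dimensional linear Hawkes process
$$\lambda((t,i);\theta,x)=\mu_i+\sum_{j,l}a_{ijl}\sum_{(s,j)\in x,\ s<t}\phi_l(t-s).\tag{2}$$
The finitely many known kernels $\phi_l$ are bounded, nonnegative and linearly independent in $L^2[0,T]$. The parameter is $\theta=(\mu,a)$, and $\Theta\subset\{\mu_i>0,\ a_{ijl}\ge0\}$.

**Corollary 4.4** (Hawkes processes). *Model (2) is regular and has depth at most two. Suppose that $M\ge2$ and that $\Theta$ has an interior point at which $\mu_i$ and $a_{ijl}$ do not depend on $i,j$. Then the depth is two and $\mathcal R(n,p)\asymp\min\{1,1/(np^2)\}$.*

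**Remark** (Rescaling is inconsistent for Hawkes processes). Take $M=1$ and one kernel $\phi$ with weight $\alpha>0$. Let $m$ and $m_p$ be the kernel sums over all events and over retained events. The Hawkes example in [16] uses $\mathbb E[m\mid\mathcal G]=m_p/p$. For $p<1$ this fails on the event $Y=\emptyset$; the valid identity is $\mathbb E[m_p\mid X]=pm$. In fact, the unconstrained LSE of $\alpha$ fitted to the thinned data converges almost surely to
$$\alpha\,\frac{V}{V+\kappa(1-p)/p}<\alpha,\tag{3}$$
where $V,\kappa>0$ do not depend on $p$.

## 5 Thinning for Gradient Estimation and Optimal Sampling

The densities in (1) may be costly to evaluate. For Hawkes processes they can be avoided. Write (2) as $\lambda=\theta^{\mathsf T}m$, with $m(e;x)=m_0(e)+\sum_{e'\in x}\psi(e,e')$. For one thinned realization, put $\hat m(e)=m_0(e)+p^{-1}\sum_{e'\in Y}\psi(e,e')$. Let $\hat G$ and $\hat b$ be the averages over the $n$ realizations of
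$$\int_{\mathcal E}\Big[\hat m(e)\hat m(e)^{\mathsf T}-\frac{1-p}{p^2}\sum_{e'\in Y}\psi(e,e')\psi(e,e')^{\mathsf T}\Big]de\qquad\text{and}\qquad\frac1p\sum_{e\in Y}\hat m(e).$$
The subtracted term is the analogue of the diagonal correction for missing covariates [17].

**Theorem 5.1** (Unbiased thinned gradient). *In model (2), the LSE gradient satisfies*
$$\mathbb E[\hat b-\hat G\theta\mid X_1,\dots,X_n]=\nabla R(\theta)\quad\text{for every }\theta.$$
*Any measurable minimizer of the convex function $|\hat b-\hat G\theta|^2$ over $\Theta$ has mean squared error at most $C/(np^2)$.*

**Sampling one long sequence.** We now let the window grow and the process approach criticality. Let $N$ be the stationary Hawkes process with intensity
$$\lambda(t)=\mu+\alpha\int_{(-\infty,t)}\phi(t-s)\,dN(s),$$
observed on $[0,T]$. The kernel $\phi$ is a known probability density on $(0,\infty)$ with a finite moment of some order $r>2$. Fix $0<\mu_0<\mu_1$ and $0<\delta_0<1/2$. For $0<\delta\le\delta_0$, let
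$$\Theta_\delta=\{(\mu,\alpha):\ \mu_0\le\mu\le\mu_1,\ \ \delta\le1-\alpha\le2\delta\}.$$
We use the loss $(\hat\alpha-\alpha)^2+\delta^2(\hat\mu-\mu)^2$, which gives comparable weight to relative errors in $1-\alpha$ and in $\mu$.

**Definition 5.2** (Online sampling rule). *An online rule keeps an event at time $t\in[0,T]$ with probability $\pi(t)$. This probability is a measurable function of $t$, the events kept before $t$, and an independent random seed. The estimator sees the seed and the set $Y$ of kept events. The rule has budget $p$ if $\mathbb E|Y|\le p\,\mathbb EN([0,T])$ throughout $\Theta_\delta$.*

Thinning is the rule $\pi\equiv p$. In sub-interval sampling, $\pi$ is the indicator of one interval of length $pT$, placed using only the seed. Denote their minimax risks over $\Theta_\delta$ by $\mathcal R_{\rm thin}$ and $\mathcal R_{\rm sub}$. Let $\mathcal R_{\rm best}$ be the infimum of the minimax risk over all online rules with budget $p$. Rules and estimators may depend on $\delta$.

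**Theorem 5.3** (Risk comparison). *For all $T>0$, $p\in(0,1]$ and $\delta\in(0,\delta_0]$, with constants depending only on $\phi,\mu_0,\mu_1,\delta_0$,*
$$\mathcal R_{\rm thin}\asymp\min\Big\{\delta^2,\ \frac\delta T\Big(1+\frac{\delta^2}p\Big)^2\Big\},$$
$$\mathcal R_{\rm sub}\asymp\min\Big\{\delta^2,\ \frac\delta T\cdot\frac1p\Big\},$$
$$\mathcal R_{\rm best}\asymp\min\Big\{\delta^2,\ \frac\delta T\Big(1+\frac{\delta^2}p\Big)\Big\}.$$
*The last order is attained by thinning at level $p'=\max\{p,\delta^2\}$ on $[0,pT/p']$. The lower bounds already hold for the loss $(\hat\alpha-\alpha)^2$.*

**Remark.** Suppose $T$ is large enough that the second terms attain the minima. The full-data risk is then of order $\delta/T$, the reciprocal of the expected number of events. Three conclusions follow.

- Thinning retains the full-data order exactly when $p\gtrsim\delta^2$. Near criticality, a vanishing fraction of the events therefore suffices.
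- We have $\mathcal R_{\rm thin}/\mathcal R_{\rm sub}\asymp p+\delta^4/p$. Thinning wins by an unbounded factor when $\delta^4\ll p\ll1$, and loses by one when $p\ll\delta^4$.
- When $p\ll\delta^2\ll1$, the combined rule beats both methods by unbounded factors.

The threshold has a simple interpretation. The process varies on the time scale $1/\delta$ (cf. [14]), and such a period holds about $\delta^{-2}$ events. Keeping a bounded number of events per period is enough.

## 6 Related Work

**Thinning for point processes.** The closest work is Li and Ke [16], from which we take the setting and the question. Their variance comparison concerns two particular gradients, whereas Theorem 5.3 compares the best estimators under each sampling method. Thinning is used for cross-validation in [5]. Martinez Herrera and Cheysson [20] correct the periodogram of a thinned stationary process for the same purpose, so second-order corrections of thinned Hawkes data are known. Loss of Fisher information under thinning is studied in [13]. We are not aware of earlier matching bounds in $p$ for the models treated here, or of an optimality result over online sampling rules for Hawkes processes.

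**Learning with missing data.** Bias corrections of the kind in Theorem 5.1 appear in regression [17] and in discrete-time event networks [19]. The effective sample size $np^2$ is known for covariance estimation [18]. Wilting and Priesemann [22] show that subsampling biases the usual estimator of a discrete-time branching ratio, and give a consistent alternative.

**Moment order and sample complexity.** In multi-reference alignment and related weak-signal models, the lowest identifying moment order governs the sample complexity [1, 3, 4]. Theorem 4.3 carries this idea over to thinning, with factorial moments in place of moment tensors.

**Learning of fully observed Hawkes processes.** Davis and Kresin [7] develop root-$T$ theory for uniformly subcritical processes with compact memory. Our estimator for Theorem 5.3 follows the block-dispersion idea of Hardiman and Bouchaud [8]. Herrera-Marín [11] proves that idea rate-optimal under long memory, away from criticality. Cluster moment bounds and mean-preserving alternatives, which we also use, appear there. Our likelihood calculation for online rules is a stopping-set argument in the spirit of [23].

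## 7 Conclusion & Discussion

For regular decouplable models, the worst-case cost of thinning is $p^{-K}$, where $K$ is the depth. For a long one-dimensional Hawkes sequence, the cost falls as the process approaches criticality, and a combination of thinning and sub-interval sampling has optimal order among online rules.

Our results determine orders, not constants, and we do not track the dependence on dimension. Theorem 5.3 assumes a known kernel and knowledge of $1-\alpha$ within a factor of two. Its extension to heavy-tailed kernels and to several dimensions is not treated here.

---

# Supplementary Material

We use Le Cam's **two-point bound** [21, Chapter 2]. If the data laws under $\theta,\theta'$ have total variation distance at most $1/2$, every estimator has mean squared error at least $|\theta-\theta'|^2/16$ at one of the two points. The same holds for a single coordinate. The condition is met if the Kullback–Leibler divergence is at most $1/2$. For $n$ independent thinned realizations, it is also met if $n\int(\sqrt{q_\theta}-\sqrt{q_{\theta'}})^2d\Gamma\le1/4$.

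## A Independent realizations

### Preliminaries

The definition of $\Gamma$ gives
$$\int\sum_{y\subset x}F(y,x\setminus y)\,\Gamma(dx)=\iint F(y,z)\,\Gamma(dy)\Gamma(dz).\tag{4}$$

By (R1) and (R2), every $\theta$-derivative of $\log L_\theta(x)$ is bounded by a polynomial in $|x|$. Hence $|\partial^\gamma L_\theta(x)|\le C_\gamma(1+|x|)^{C_\gamma}L_\theta(x)$ for every multi-index $\gamma$.

Fix $y$ with $|y|=k$. Then $L_\theta(y\cup z)$ is the product of two factors. The first is $\prod_{e\in y}\lambda(e;\theta,y\cup z)\le C^k(1+k+|z|)^k$. The second is the density in $z$ of the process with intensity $\lambda(e;\theta,y\cup z)$.

The total rate of that process is at most $C(1+k+\text{current count})$. Its final count is therefore dominated by that of a linear birth process, which is negative binomial. Consequently, for all $k,j,\gamma$,
$$\sup_{\theta\in\Theta,\ |y|=k}\int(1+|z|)^j\,|\partial^\gamma L_\theta(y\cup z)|\,\Gamma(dz)<\infty.\tag{5}$$
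Taking $y=\emptyset$ also gives an $a>1$ such that
$$\int a^{|x|}\big(L_\theta+|\nabla L_\theta|\big)\,d\Gamma<\infty\quad\text{for all }\theta.\tag{6}$$

By (5), Taylor's formula and Fubini's theorem, $\rho_k$ can be differentiated under the integral to every order. Each derivative is bounded on $\mathcal E^k\times\Theta$.

### Proof of Lemma 3.2 (Thinned moments)

Each tuple of $k$ distinct events is retained with probability $p^k$. With (4), this gives the mean. Two such tuples are both retained with probability at most $p^k$, so
$$\mathbb E[U_k^2\mid X]\le\|f\|_\infty^2p^{-k}|X|^{2k}.$$
Now apply (5). ∎

### Proof of Lemma 3.3 (Distance between thinned laws)

By (4),
$$q_\theta(y)=p^{|y|}\int(1-p)^{|z|}L_\theta(y\cup z)\,\Gamma(dz).$$

First let $k=|y|<K$. Taylor's formula gives
$$\Big|(1-p)^l-\sum_{j<K-k}\binom lj(-p)^j\Big|\le(pl)^{K-k}.$$
Put $\Delta\rho_j=\rho_j(\cdot;\theta)-\rho_j(\cdot;\theta')$, so that $\Delta\rho_0=0$. Using (4) for the main terms and (5) for the remainder, we get, uniformly in $y$,
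$$q_\theta(y)-q_{\theta'}(y)=\sum_{j<K-k}\frac{(-1)^jp^{k+j}}{j!}\int_{\mathcal E^j}\Delta\rho_{k+j}(y,w)\,dw+O\big(p^K|\theta-\theta'|\big).$$
Moreover $q_\theta(y)\ge p^kL_\theta(y)\ge c_kp^k$ by (R2). Since $(\sqrt q-\sqrt{q'})^2\le(q-q')^2/q$, configurations of size $k$ contribute at most
$$Cp^{-k}\big(p^{2k}D_{K-1}^2+p^{2K}|\theta-\theta'|^2\big),$$
which is within the claimed bound.

For $|y|\ge K$, the reverse triangle inequality in $L^2$ gives
$$\big(\sqrt{q_\theta}-\sqrt{q_{\theta'}}\big)^2(y)\le p^{|y|}\int(1-p)^{|z|}\big(\sqrt{L_\theta}-\sqrt{L_{\theta'}}\big)^2(y\cup z)\,\Gamma(dz).$$
Integrate using (4) and $\mathbb P(\mathrm{Bin}(l,p)\ge K)\le(pl)^K$. These configurations contribute at most
$$p^K\int|x|^K\big(\sqrt{L_\theta}-\sqrt{L_{\theta'}}\big)^2d\Gamma\le Cp^K|\theta-\theta'|^2 .$$
The last step uses Cauchy–Schwarz along the segment from $\theta$ to $\theta'$, the bound $|\nabla\sqrt L|^2\le C(1+|x|)^CL$, and (5). ∎

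### Proof of Lemma 4.2 (Finite depth)

Suppose the depth is infinite. Then there are $\theta_K\ne\theta_K'$ with $D_K(\theta_K,\theta_K')\le|\theta_K-\theta'_K|/K$. Along a subsequence, $\theta_K\to\theta$, $\theta_K'\to\theta'$, and the normalized differences converge to a unit vector $v$.

If $\theta\ne\theta'$, put $s=L_\theta-L_{\theta'}$. Otherwise put $s=v^{\mathsf T}\nabla L_\theta$. The first two derivatives of each $\rho_k$ are bounded, so in both cases
$$\int s(y\cup z)\,\Gamma(dz)=0\quad\text{for every }k\ge0\text{ and almost every }y\in\mathcal E^k.\tag{7}$$

For measurable $f:\mathcal E\to[0,1]$, let
$$F(w)=\int\prod_{e\in x}(1-wf(e))\,s(x)\,\Gamma(dx).$$
We have $|1-wf|\le\max\{1,|1-w|\}$. By (6), $F$ is holomorphic in the disc $|1-w|<a$, which contains $0$ and $1$. By (4) and (7), $F$ and all its derivatives vanish at $0$. Hence $F(1)=0$.

Thus the finite measures $s^+d\Gamma$ and $s^-d\Gamma$ have the same generating functional, so $s=0$ almost everywhere. This contradicts identifiability in the first case and nonsingular information in the second.

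For the second claim, take $M=1$, $T=K$, $|\theta|\le1/2$, and
$$\lambda(t;\theta,x)=1+\theta\,\mathbf 1\{t>K-1\}\prod_{j=1}^{K-1}\big(\mathbf 1\{x\cap(j-1,j]=\emptyset\}-e^{-1}\big).$$
The product never vanishes and has modulus at most one, so the model is regular. If $y$ has $k_j$ points in $(j-1,j]$, the factorization in the preliminaries gives
$$\rho_{|y|}(y;\theta)=\mathbb E\Big[\Big(1+\theta\prod_{j<K}\big(\mathbf 1\{P_j+k_j=0\}-e^{-1}\big)\Big)^{k_K}\Big],$$
where the $P_j$ are independent Poisson variables of mean one.

The derivative at $\theta=0$ vanishes unless all of $k_1,\dots,k_K$ are positive. So the depth is at least $K$. If every $k_j=1$, the value is $1+\theta(-1/e)^{K-1}$. So the depth is exactly $K$. ∎

### Proof of Theorem 4.3 (Optimal thinning exponent)

(1) Define the centered process
$$Z(\theta)=\sum_{k=1}^K\frac1n\sum_{i=1}^n\Big[U_k(\rho_k(\cdot;\theta);Y_i)-\int\rho_k(\cdot;\theta)\rho_k(\cdot;\theta^*)\Big].$$
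Up to a constant, the contrast (1) equals $D_K(\theta,\theta^*)^2-2Z(\theta)$. Therefore
$$c|\tilde\theta-\theta^*|^2\le D_K(\tilde\theta,\theta^*)^2\le2\big(Z(\tilde\theta)-Z(\theta^*)\big)\le2|\tilde\theta-\theta^*|\sup_\Theta|\nabla Z|.$$
Lemma 3.2 and independence give $\mathbb E|\partial^\gamma Z(\theta)|^2\le C_\gamma/(np^K)$. The Sobolev inequality on the convex body $\Theta$ then gives
$$\mathbb E\sup_\Theta|\nabla Z|^2\le C\sum_{|\gamma|\le d+1}\int_\Theta\mathbb E|\partial^\gamma Z|^2\,d\theta\le\frac C{np^K}.$$
This proves the first bound.

By (R1) and (R2),
$$|\nabla R(\tilde\theta)|\le|\nabla R(\theta^*)|+|\tilde\theta-\theta^*|\,\frac Cn\sum_i(1+|X_i|)^C.$$
The vector $\nabla R(\theta^*)$ is an average of independent centered vectors with bounded second moments. Cauchy–Schwarz and conditional Jensen give the second bound.

(2) The upper bound follows from (1). For the lower bound, fix $p$. By minimality of $K$, there are $\theta\ne\theta'$ with $D_{K-1}(\theta,\theta')^2\le p^K|\theta-\theta'|^2$. By Lemma 3.3, their squared Hellinger distance is at most $s=C_1p^K|\theta-\theta'|^2$.

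If $s\le1/4$, take $n=\lfloor1/(4s)\rfloor\ge1/(8s)$. The two-point bound gives $n\mathcal R(n,p)\ge1/(128C_1p^K)$.

If $s>1/4$, then $p^{-K}\le4C_1\operatorname{diam}(\Theta)^2$. It suffices to show $\mathcal R(1,p)\ge c$. This follows from Lemma 3.3 with $K=1$, applied to a fixed, sufficiently close pair.

(3) Choose two points on the segment (any segment if $K=1$) with $|\theta-\theta'|^2=c\min\{1,1/(np^K)\}$, where $c$ is small. Since $D_{K-1}(\theta,\theta')=0$, Lemma 3.3 and the two-point bound give the lower bound. The upper bound follows from (1) and compactness. ∎

### Proof of Corollary 4.4, Theorem 5.1 and formula (3)

Conditions (R1) and (R2) are immediate. Put
$$G(\theta)=\mathbb E_\theta\int_{\mathcal E}mm^{\mathsf T}de,\qquad b(\theta)=\mathbb E_\theta\sum_{e\in X}m(e;X).$$
The definition of the intensity gives $G(\theta)\theta=b(\theta)$.

*Regularity.* Suppose $v^{\mathsf T}G(\theta)v=0$. As $L_\theta>0$, we have $v^{\mathsf T}m(e;x)=0$ for almost every $(e,x)$. Empty histories force the baseline coordinates of $v$ to vanish. One-point histories then give $\sum_lv_{ijl}\phi_l=0$ almost everywhere, so $v=0$.

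Thus $G(\theta)$ is positive definite, uniformly on $\Theta$ by continuity. The Fisher information $\mathbb E_\theta\int mm^{\mathsf T}/\lambda$ is positive definite for the same reason. Since $\theta=G(\theta)^{-1}b(\theta)$, the law determines $\theta$. This proves (R3).

*Unbiasedness.* Expand $\hat m\hat m^{\mathsf T}$. After the correction, each diagonal term $\psi\psi^{\mathsf T}$ has weight $p^{-2}-(1-p)p^{-2}=p^{-1}$. Also $\psi(e,e)=0$. Hence every entry of $\hat G$ and $\hat b$ is an average of terms
$$\text{constant}+U_1(f_1;Y_i)+U_2(f_2;Y_i),\tag{8}$$
with bounded $f_1,f_2$ that do not depend on $p$. The conditional mean of (8) given $X_i$ is its value at $p=1$. This proves the gradient identity. It also shows that $\hat G,\hat b$ have means $G(\theta^*),b(\theta^*)$.

*Risk.* Let $\check\theta$ be a minimizer, and put $\epsilon=\sup_{\theta\in\Theta}|(\hat b-b(\theta^*))-(\hat G-G(\theta^*))\theta|$. Then
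$$|G(\theta^*)(\check\theta-\theta^*)|\le|\hat b-\hat G\check\theta|+\epsilon\le|\hat b-\hat G\theta^*|+\epsilon\le2\epsilon.$$
By (8) and Lemma 3.2, $\mathbb E\epsilon^2\le C/(np^2)$. This proves Theorem 5.1.

*Depth.* By (8), $G$ and $b$ are bounded affine functionals of $(\rho_1,\rho_2)$. The identity
$$G(\theta)(\theta-\theta')=b(\theta)-b(\theta')-\big(G(\theta)-G(\theta')\big)\theta'$$
therefore gives $|\theta-\theta'|\le CD_2(\theta,\theta')$.

At the interior point in the corollary, increase $a_{111}$ and decrease $a_{121}$ by the same small amount. The sums $\bar a_l=\sum_ja_{ijl}$ are unchanged and independent of $i$. By uniqueness for the Volterra system satisfied by $\rho_1$, every $\rho_1(\cdot,i)$ equals the solution of $f=\mu_1+\sum_l\bar a_l\,\phi_l*f$. So $\rho_1$ is constant on a segment. The depth is two, and Theorem 4.3(3) applies.

*Formula (3).* Write the baseline fitted to the thinned data as $p\mu$. The fitted intensity is then $p\theta^{\mathsf T}\hat m$, with $\theta=(\mu,\alpha)$. Its normal equations are $\hat G\theta=\hat b$ with the correction in $\hat G$ omitted. By the law of large numbers, their solution converges to that of
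$$\big(G+\operatorname{diag}(0,\kappa(1-p)/p)\big)\theta=G\theta^*,\qquad \kappa=\iint_{0<s<t<T}\phi(t-s)^2\rho_1(s)\,ds\,dt>0,$$
where $G=G(\theta^*)$. Eliminating the baseline gives (3), with $V=G_{22}-G_{12}^2/G_{11}>0$. ∎

## B One long sequence

Here constants depend only on $\phi,\mu_0,\mu_1,\delta_0$. Let $\Lambda=\mu/(1-\alpha)\asymp1/\delta$ be the event rate, and let $\bar m$ be the mean of $\phi$.

### The cluster representation

By [10], $N$ is a union of clusters. Roots arrive on $\mathbb R$ as a Poisson process of rate $\mu$. Each grows a Galton–Watson tree with Poisson$(\alpha)$ offspring, and each child follows its parent after an independent delay with density $\phi$.

Give every vertex an independent uniform mark in $(0,1)$. A rule keeps a vertex at time $t$ when its mark is at most $\pi(t)$. The marked clusters $\omega$ form a Poisson process $\eta$, whose intensity measure we call $\nu$.

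We use two facts about Poisson processes [15, Theorems 4.4 and 18.7]. The *Mecke equation* states that, for $F\ge0$,
$$\mathbb E\sum_{\omega_1,\dots,\omega_k\in\eta\ \text{distinct}}F(\omega_1,\dots,\omega_k,\eta)=\int\mathbb EF\big(\omega_1,\dots,\omega_k,\eta\cup\{\omega_1,\dots,\omega_k\}\big)\,d\nu^k.$$
The *Poincaré inequality* states that, for square-integrable $F(\eta)$,
$$\operatorname{Var}F(\eta)\le\int\mathbb E\big(F(\eta\cup\{\omega\})-F(\eta)\big)^2\,\nu(d\omega).$$

Let $S$ be the size of a cluster and $\tau$ the time from its root to its last event. An ordered tree has probability $\alpha^{S-1}e^{-\alpha S}$ times a factor free of $\alpha$. Hence a second parameter $(\mu',\alpha')$ has intensity measure $\nu'=e^\ell\nu$, where
$$\ell=\log\frac{\mu'}\mu+\int_{\alpha'}^{\alpha}\frac{1-(1-z)S}{z}\,dz.\tag{9}$$

**Lemma B.1** (Size and duration). *On $\Theta_\delta$, we have $\mathbb ES=(1-\alpha)^{-1}$, $\mathbb ES^2=(1-\alpha)^{-3}$, and $\mathbb ES^j\le C_j\delta^{1-2j}$ for real $j\ge1$. Moreover, $\mathbb E[\tau\mid S]\le C\sqrt S$.*

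*Proof.* The size has the Borel law, whose first two moments are as stated. By Stirling's formula and $\alpha e^{1-\alpha}\le e^{-(1-\alpha)^2/2}$,
$$\mathbb P(S=k)=\frac{e^{-\alpha k}(\alpha k)^{k-1}}{k!}\le Ck^{-3/2}e^{-k\delta^2/2}.$$
Summation gives the moment bounds.

Condition on the tree, let $\mathrm{ht}$ be its height, and put $\beta=S^{1/r}$. The sum of all delays exceeding $\beta$ has mean at most $CS\beta^{1-r}=C\beta$.

Replace those delays by zero. Each resulting delay $\xi$ satisfies $\mathbb Ee^{\xi/\beta}\le1+2\bar m/\beta$. Bounding a maximum of exponentials by their sum, and using Jensen's inequality, the largest path sum has mean at most $\beta\log(Se^{2\bar m\,\mathrm{ht}/\beta})$. Thus
$$\mathbb E[\tau\mid\text{tree}]\le(C+\log S)S^{1/r}+2\bar m\,\mathrm{ht}.$$
The first term is at most $C\sqrt S$, since $r>2$. Given $S$, the tree has the same law as for $\alpha=1$. For that critical tree, [2] gives $\mathbb P(\mathrm{ht}\ge t\mid S)\le Ce^{-ct^2/S}$. Hence $\mathbb E[\mathrm{ht}\mid S]\le C\sqrt S$. ∎

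### Proof of Theorem 5.3: upper bounds

A constant estimator has risk at most $C\delta^2$. Let $J=\lceil1/\delta\rceil$ and $h=4\bar mJ\asymp1/\delta$. If $T<h$, the constant estimator already gives the thinning bound.

Otherwise take $n=\lfloor T/h\rfloor\asymp T\delta$ consecutive blocks of length $h$. Let $Y^{(i)}$ be the retained count in block $i$, and put
$$F_1=\frac1{np}\sum_iY^{(i)},\qquad F_2=\frac1{np^2}\sum_iY^{(i)}(Y^{(i)}-1).$$

*Means.* We have $\mathbb EF_1=a:=\Lambda h$. This lies in the known interval $I=[\mu_0h/(2\delta),\ \mu_1h/\delta]$, whose endpoints have order $\delta^{-2}$.

Pairs from different clusters contribute $a^2$ to $\mathbb EF_2$. Within a cluster, the expected number of ordered pairs lying $j$ and $k$ generations below their most recent common ancestor is $\alpha^{j+k}/(1-\alpha)$. Therefore $\mathbb EF_2=a^2+a\,w(\alpha)$, where
$$w(\alpha)=\sum_{(j,k)\ne(0,0)}\alpha^{j+k}\,\mathbb E\Big(1-\frac{|W_j-W'_k|}h\Big)_+\le\delta^{-2}.$$
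Here $W,W'$ are independent random walks started at zero with step density $\phi$.

For $j,k\le J$, the expectation is at least $1-(j+k)\bar m/h\ge1/2$. Also $\alpha^{2J}\ge c$. Hence $w'\ge cJ^3\ge c\delta^{-3}$ on $[1-2\delta,1-\delta]$.

*Estimator.* Let $\hat a$ be the projection of $F_1$ onto $I$, and put $\hat w=F_2/\hat a-\hat a$. Choose $\hat\alpha\in[1-2\delta,1-\delta]$ with $w(\hat\alpha)$ closest to $\hat w$, and set $\hat\mu=\hat a(1-\hat\alpha)/h$. Since $\mathbb EF_2\le C\delta^{-4}$,
$$|\hat w-w(\alpha)|\le C\delta^2|F_2-\mathbb EF_2|+C|F_1-a|.$$
Furthermore, $|\hat\alpha-\alpha|\le C\delta^3|\hat w-w(\alpha)|$ and $\delta|\hat\mu-\mu|\le C|\hat\alpha-\alpha|+C\delta^3|F_1-a|$. So the risk is at most
$$C\delta^6\big(\operatorname{Var}F_1+\delta^4\operatorname{Var}F_2\big).\tag{10}$$

*Variances.* Put $u=p/\delta^2$. Let $Q$ be the number of marks at most $p$ in a cluster. Its $j$-th factorial moment is at most $p^j\mathbb ES^j\le C\delta u^j$. We have
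$$Q^2(Q-1)^2=Q^{(4)}+4Q^{(3)}+2Q^{(2)},$$
where $Q^{(j)}$ is the falling factorial. Hence
$$\mathbb EQ^2\le C\delta(u+u^2),\qquad \mathbb EQ^2(Q-1)^2\le C\delta(u+u^2)^2.$$
The formulas for the means also give $\mathbb E(Y^{(i)})^2=pa+p^2\mathbb EF_2\le C(u+u^2)$.

Add a cluster with $k_i$ retained points in block $i$, and let $k=\sum_ik_i\le Q$. This changes $F_1$ by $k/(np)$. It changes $F_2$ by
$$\frac1{np^2}\sum_i\big[k_i(k_i-1)+2k_iY^{(i)}\big].$$
By Minkowski's inequality, the latter change has second moment at most $C(np^2)^{-2}[k^2(k-1)^2+k^2(u+u^2)]$.

The integral of $k$ over the root time is $nhQ$. Thus
$$\int k^2d\nu\le\mu nh\,\mathbb EQ^2,\qquad\int k^2(k-1)^2d\nu\le\mu nh\,\mathbb EQ^2(Q-1)^2.$$
Since $h\delta\le C$, the Poincaré inequality yields
$$\operatorname{Var}F_1\le\frac{C(u+u^2)}{np^2},\qquad\operatorname{Var}F_2\le\frac{C(u+u^2)^2}{np^4}.$$
Substituting in (10) bounds the risk by
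$$\frac{C\delta^2}n\Big(1+\frac1u\Big)^2\le\frac{C\delta}T\Big(1+\frac{\delta^2}p\Big)^2.$$

*The other rules.* For $\mathcal R_{\rm sub}$, apply this bound with level $1$ and length $pT$. For $\mathcal R_{\rm best}$, apply it with level $p'$ and length $pT/p'$. That rule has budget $p$. Its risk is at most $C\delta p'/(pT)\le C(\delta/T)(1+\delta^2/p)$. ∎

### The information collected by an online rule

A cluster *hits* a region $A\subset[0,T]\times[0,1]$ if the (time, mark) pair of one of its vertices lies in $A$.

Fix a rule and its seed. For a collection $\xi$ of clusters, let $Y(\xi)$ be the output when the rule is run on $\xi$ alone. Let $Z(\xi)$ be the set of all possible clusters that hit the acceptance region $\{(t,v):v\le\pi(t)\}$ of this run.

**Lemma B.2** (Divergence under an online rule). *The Kullback–Leibler divergence of the data law under $(\mu,\alpha)$ from that under $(\mu',\alpha')$ satisfies*
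$$\mathrm{KL}\le\mathbb E\int_{Z(\eta)}(e^\ell-1-\ell)\,d\nu .$$
*Moreover, $\mathbb E\,\nu(Z(\eta))\le\mathbb E|Y|$. Both expectations are under $(\mu,\alpha)$.*

*Proof.* It suffices to argue conditionally on the seed. Let $\Xi=\eta\cap Z(\eta)$ be the set of clusters that have a retained vertex.

Consider collections $\xi\subset\xi'$. If no added cluster belongs to $Z(\xi)$, the two runs coincide. Otherwise, they coincide until the first added vertex in the acceptance region of $\xi$, and that vertex is retained. This has two consequences:

(a) $\omega\in Z(\eta\cup\{\omega\})$ if and only if $\omega\in Z(\eta)$.

(b) For finite $\xi\subset\eta$, we have $\Xi=\xi$ if and only if $\xi\subset Z(\xi)$ and $(\eta\setminus\xi)\cap Z(\xi)=\emptyset$. In that case $Y=Y(\xi)$ and $Z(\eta)=Z(\xi)$.

By (b) and the Mecke equation, the law of $\Xi$ on collections of size $k$ is
$$\mathbf 1\{\xi\subset Z(\xi)\}\,e^{-\nu(Z(\xi))}\,\nu^k(d\xi)/k!\,.$$
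Its log-likelihood ratio against the primed law is therefore
$$-\sum_{\omega\in\Xi}\ell(\omega)+\int_{Z(\Xi)}(e^\ell-1)\,d\nu.$$
By (a) and the Mecke equation, $\mathbb E\sum_{\omega\in\Xi}f(\omega)=\mathbb E\int_{Z(\eta)}f\,d\nu$.

All terms are integrable. Indeed, $|\ell|\le CS$, and over the clusters meeting $[0,T]$ we have $\int S\,d\nu\le\mu T\,\mathbb ES^2$, and likewise for $\nu'$.

Taking $f=\ell$ shows that the claimed bound equals the divergence between the laws of $\Xi$. The data are a function of $\Xi$, so the first claim follows. Taking $f=1$ and using $|\Xi|\le|Y|$ gives the second. ∎

The next lemma shows that no acceptance region favors large clusters more than sampling a single event does.

**Lemma B.3** (Size bias). *For every measurable $A\subset[0,T]\times[0,1]$,*
$$\int_{\omega\text{ hits }A}S^2\,d\nu\le\frac{\mathbb ES^3}{\mathbb ES}\,\nu(\omega\text{ hits }A)\le C\delta^{-4}\,\nu(\omega\text{ hits }A).$$

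*Proof.* Define a law on trees with a distinguished vertex by $\mathbb E^*F=\mathbb E\sum_vF(\text{tree},v)/\mathbb ES$. Applying the Mecke equation generation by generation describes this law as follows. The distinguished vertex has $j$ ancestors with probability $(1-\alpha)\alpha^j$. This vertex and each ancestor have independent Poisson$(\alpha)$ numbers of further children, which start independent ordinary trees.

Place the distinguished vertex at time $t$. Let $O_t$ be the event that no vertex earlier than $t$ lies in $A$. Counting each cluster at its first vertex in $A$ gives
$$\int_{\omega\text{ hits }A}f(S)\,d\nu=\Lambda\int_A\mathbb E^*\big[f(S)\mathbf 1_{O_t}\big]\,dt\,dv.\tag{11}$$

Index all potential vertices starting from the distinguished one, and assign their delays and marks in advance. Given these, the cluster is determined by independent integers: the number of ancestors and the offspring counts. Increasing any of them only adds vertices. So $S$ is increasing in them and $\mathbf 1_{O_t}$ is decreasing.

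Harris's inequality [9] states that an increasing and a decreasing function of independent variables have nonpositive covariance. Since $S$ is independent of the delays and marks, we obtain
$$\mathbb E^*[S^2\mathbf 1_{O_t}]\le\mathbb E^*[S^2]\,\mathbb P^*(O_t).$$
Apply (11) with $f(S)=S^2$ and with $f=1$. Then use $\mathbb E^*S^2=\mathbb ES^3/\mathbb ES$ and Lemma B.1. ∎

### Proof of Theorem 5.3: lower bounds

Let $\varepsilon=\min\{1,\mu_1/\mu_0-1\}$ and $0<\Delta\le\varepsilon\delta$. We compare $(\mu_0,1-\delta)$ with $(\mu',1-\delta-\Delta)$, where $\mu'$ is either $\mu_0$ or $\mu_0(1+\Delta/\delta)$. All these points lie in $\Theta_\delta$.

The integrand in (9) is at most $1$, so $\ell\le2$. Consequently
$$e^\ell-1-\ell\le C\ell^2,\qquad|e^\ell-1|\le C|\ell|,\qquad|\ell|\le\log\frac{\mu'}{\mu_0}+C\Delta(1+\delta S).\tag{12}$$
Suppose $\mathrm{KL}\le\mathcal I\Delta^2$ for all such $\Delta$. Taking $\Delta^2=\min\{\varepsilon^2\delta^2,1/(2\mathcal I)\}$ in the two-point bound gives risk at least $c\min\{\delta^2,1/\mathcal I\}$ for $\alpha$. We establish three such bounds.

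*Step 1: the length of the window.* Suppose that, given the seed, $\pi$ vanishes outside a fixed interval of length $T'$. Take $\mu'=\mu_0$. A cluster can meet the interval only for root times in a set of length at most $T'+\tau$. Lemmas B.1 and B.2, with (12), give
$$\mathrm{KL}\le C\Delta^2\,\mathbb E\big[(T'+\sqrt S)(1+\delta^2S^2)\big]\le C\Delta^2\big(T'/\delta+\delta^{-2}\big).$$
The risk is therefore at least
$$c\min\{\delta^2,\ \delta/T'\}.\tag{13}$$
With $T'=pT$, this is the bound for $\mathcal R_{\rm sub}$. With $T'=T$, it applies to every rule.

*Step 2: the budget.* Take any online rule with budget $p$, and again let $\mu'=\mu_0$. Apply Lemma B.3 to each realized acceptance region. With Lemma B.2, this gives
$$\mathrm{KL}\le C\Delta^2\,\mathbb E\int_{Z(\eta)}(1+\delta^2S^2)\,d\nu\le\frac{C\Delta^2}{\delta^2}\,\mathbb E|Y|\le\frac{C\Delta^2pT}{\delta^3}.$$
So the risk is at least $c\min\{\delta^2,\delta^3/(pT)\}$. Together with (13) for $T'=T$, this proves the bound for $\mathcal R_{\rm best}$.

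*Step 3: uniform thinning.* If $p>\delta^2/2$, then (13) suffices. Assume $p\le\delta^2/2$, and take $\mu'=\mu_0(1+\Delta/\delta)$. Both processes then have rate $\Lambda=\mu_0/\delta$, and (12) gives
$$|\ell|\le C(\Delta/\delta)(1+\delta^2S).$$

Recall that $Q$ counts the marks at most $p$ in the entire cluster, including those outside the window. The observed data are a function of two independent Poisson processes:

- the clusters with $Q\ge2$ that have a retained vertex in $[0,T]$;
- the retained times in $[0,T]$ from clusters with $Q=1$, with their trees forgotten.

For the first process, take a union bound over ordered pairs of vertices with marks at most $p$, the first of which lies in $[0,T]$. Its divergence is at most
$$C\mu_0Tp^2\,\mathbb E[S^2\ell^2]\le C\Delta^2Tp^2\delta^{-5}.$$

The second process is homogeneous, with rate
$$\sigma=\mu_0\,\mathbb E\big[Sp(1-p)^{S-1}\big]=p\Lambda-p\mu_0\,\mathbb E\big[S\big(1-(1-p)^{S-1}\big)\big].$$
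The term $p\Lambda$ is the same under both parameters. Since $1-(1-p)^{S-1}\le pS$,
$$|\sigma-\sigma'|\le p^2\mu_0\,\mathbb E\big[S^2|e^\ell-1|\big]\le C\Delta p^2\delta^{-4}.$$
The exact second moment in Lemma B.1 gives $\sigma'\ge p\Lambda(1-p/\delta^2)\ge p\Lambda/2$. So the divergence of the second process is at most
$$\frac{T(\sigma-\sigma')^2}{\sigma'}\le C\Delta^2Tp^3\delta^{-7}\le C\Delta^2Tp^2\delta^{-5}.$$

Adding the two divergences shows that the risk is at least $c\min\{\delta^2,\delta^5/(Tp^2)\}$. Together with (13) for $T'=T$, this proves the bound for $\mathcal R_{\rm thin}$. ∎
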